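# Minimax Rates for the Treatment Effect under Sparse Additive Hazards Models with Bounded, Treatment-dependent Censoring Hazards

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust estimators of a hazard difference assume either that censoring is unrelated to treatment given the covariates, or that its distribution can be estimated well. We determine what is possible with neither assumption. The outcome follows an $s_\beta$-sparse additive hazards model, treatment follows an $s_\gamma$-sparse logistic model, and the unknown censoring hazards of the two arms differ by at most $\kappa\in[0,1]$. We assume bounded hazards, overlap, well-conditioned sub-Gaussian covariates of unknown distribution, and $n^{2+\epsilon}\le p\le e^n$. Under these conditions we find the minimax rate, up to constants, for every $(s_\beta,s_\gamma,\kappa)$.

For any fixed $\kappa>0$, rate double robustness in the outcome and treatment models is impossible: the root-$n$ rate requires $s_\beta\log p=O(\sqrt n)$, even in a randomized trial. In a trial the rate has elbows at $s_\beta\log p=n^{1/2}$, $n^{3/4}$ and $n$. In an observational study, confounding and censoring interact. With no outcome sparsity the rate is $n^{-1/3}+(1\wedge s_\gamma\log p/n)^{5/6}$. The rates are attained, without a censoring model, by an estimator that is tuned with the class parameters and uses exhaustive search.

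## 1 Introduction

Comparisons of survival between two treatments increasingly draw on records with far more covariates than patients. Adjustment for these covariates has two jobs. It must remove the imbalance between the arms at baseline, and it must remove the imbalance that builds up later, as different kinds of patients drop out of each arm. A propensity score addresses only the first.

Hou, Bradic and Xu (2023) constructed an orthogonal score for the hazard difference under a high-dimensional additive hazards model. Their cross-fitted estimator is root-$n$ consistent if the sparsities of the outcome and treatment models satisfy
$$
s_\beta\vee s_\gamma=o(n/\log p),\qquad s_\beta s_\gamma=o(n/\log^2p). \tag{1}
$$
A very sparse propensity score therefore compensates for a much denser outcome model. This *rate double robustness* is proved assuming that censoring is independent of treatment given the covariates. Under ordinary independent censoring they give a score involving the censoring distribution, and leave its high-dimensional analysis open.

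We show how far their result can be improved, in both its sparsity condition and its censoring condition. We measure the departure from the latter by a bound $\kappa$ on the difference between the censoring hazards of the arms. For bounded hazards and regular designs of sufficiently high dimension (Assumption 1 and condition (5) below), we prove matching upper and lower bounds in $(n,p,s_\beta,s_\gamma,\kappa)$. Three conclusions follow in this setting.

1. The censoring assumption has almost no slack. When $s_\beta\log p\gg\sqrt n$, root-$n$ estimation requires $\kappa=O\{(s_\beta\log p\wedge n)^{-1/2}\}$.
2. A very sparse propensity score remains useful after the root-$n$ rate is lost. It improves the debiased Lasso rate $s_\beta\log p/n$ by up to a power of $n$, and the error never exceeds order $n^{-1/3}$.
3. Baseline confounding and treatment-dependent censoring can together cost polynomially more than the sum of their separate costs.

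### 1.1 Related work

Dukes et al. (2019) studied doubly robust estimation of the hazard difference in low dimensions. Rava and Xu (2023) allowed censoring to depend on treatment. Their rate double robustness requires the product of the outcome and censoring estimation errors to be $o(n^{-1/2})$. Fan et al. (2026) develop orthogonal inference under high-dimensional proportional hazards. These papers give sufficient conditions for root-$n$ inference. The bias that treatment-dependent censoring causes in particular tests in randomized trials is described by DiRienzo and Lagakos (2001), and after variable selection by Van Lancker, Dukes and Vansteelandt (2021). Our lower bound concerns all procedures, in the spirit of Robins and Ritov (1997).

For uncensored outcomes, lower bounds of order $n^{-1/2}+s\log p/n$ appear in Cai and Guo (2017) and Javanmard and Montanari (2018). Root-$n$ estimation is possible when just one nuisance model has sparsity $o(\sqrt n/\log p)$; see Athey, Imbens and Wager (2018), Bradic, Wager and Zhu (2019), Wang and Shah (2024) and Liu, Wang and Wang (2023). The boundary case $\kappa=0$ of our theorem is the survival counterpart of those results. Our main contribution is the two further terms that appear when $\kappa>0$. To our knowledge they have no counterpart in that literature.

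Several of our tools are borrowed. Pairwise differencing goes back to Cox (1958) and Honoré and Powell (1994). Our risk-set weights adapt those of Javanmard and Montanari (2014) and Athey et al. (2018); Pham et al. (2023) also use balancing weights for survival outcomes. Our correction for the estimated propensity score adapts Wang and Shah (2024). The lower bound uses the standard second-moment method for sparse mixtures, with an inequality for symmetric functions of the kind in Dembo, Kagan and Shepp (2001).

### 1.2 Notation

Let $T$ and $C$ be the event and censoring times. The unit of time is chosen so that the study ends at $\tau=2$. We observe $n$ independent copies of $(X,\delta,D,Z)$, where $X=T\wedge C\wedge\tau$, $\delta=I(T\le C\wedge\tau)$, $D\in\{0,1\}$ and $Z\in\mathbb R^p$. Put $N(t)=\delta I(X\le t)$ and $Y(t)=I(X\ge t)$.

The sub-Gaussian norm is $\|V\|_{\psi_2}=\inf\{x>0:\mathbb Ee^{V^2/x^2}\le2\}$. For a vector $v$, $\|v\|_{(s)}$ is the Euclidean norm of its $s$ largest entries in absolute value. In dimension $p$ or $p+1$, we fix a set $\mathcal V_s$ of at most $(10p)^s$ unit vectors such that
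$$
\|v\|_{(s)}\le2\max_{u\in\mathcal V_s}|u^\top v|\quad\text{for all }v.
$$
A union of $1/2$-nets of the $s$-dimensional coordinate spheres has this property. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that do not depend on $(n,p,s_\beta,s_\gamma)$, or on $\kappa$ unless it is declared fixed.

### 1.3 Organization

Section 2 states the minimax rate and its consequences. Section 3 constructs the estimator. Section 4 shows what changes when the censoring hazard is unbounded, and Section 5 concludes. All proofs are in the Supplementary Materials.

## 2 Minimax rates and guarantees

### 2.1 Models and parameter space

We use the additive hazards model of Lin and Ying (1994) and a logistic treatment model:
$$
\lambda(t;D,Z)=\lambda_0(t)+\theta D+\beta^\top Z, \tag{2}
$$
$$
\mathbb P(D=1\mid Z)=\operatorname{expit}(\alpha+\gamma^\top Z). \tag{3}
$$
The target is $\theta$. Throughout, $K\ge4$ is a constant, $3\le n\le p\le e^n$, $1\le s_\beta\le p$, $0\le s_\gamma\le p$ and $0\le\kappa\le1$.

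**Assumption 1.** Models (2) and (3) hold. Almost surely, and for all $t\in[0,\tau]$:

1. *Covariates:* $\|Z\|_\infty\le K$, and every unit vector $v$ has $\|v^\top(Z-\mathbb EZ)\|_{\psi_2}\le K$ and $\operatorname{Var}(v^\top Z)\ge1/K$.
2. *Treatment:* $\|\gamma\|_0\le s_\gamma$ and $|\alpha+\gamma^\top Z|\le K$.
3. *Outcome:* $\|\beta\|_0\le s_\beta$ and $1/K\le\lambda(t;D,Z)\le K$.
4. *Censoring:* $C\perp T\mid(D,Z)$, and $C$ has a conditional hazard with
$$
\lambda_C(t;D,Z)\le K,\qquad|\lambda_C(t;1,Z)-\lambda_C(t;0,Z)|\le\kappa .
$$

Let $\mathcal P=\mathcal P(s_\beta,s_\gamma,\kappa)$ be the class of such distributions. The covariate distribution, $\lambda_0$ and $\lambda_C$ are otherwise unrestricted. On the follow-up period, $\kappa=0$ is the condition $C\perp(T,D)\mid Z$ of Hou et al. (2023). The case $s_\gamma=0$ is a randomized trial.

### 2.2 The minimax rate

Define
$$
a=1\wedge\sqrt{s_\beta\log p/n},\qquad g=a\wedge\sqrt{s_\gamma\log p/n},
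$$
and
$$
r_n=\frac1{\sqrt n}+g^2+\min\Big\{\frac a{n^{1/4}},\Big(\frac{\kappa a}n\Big)^{1/3}\Big\}+\min\Big\{ag^{3/2},\,(ag^5)^{1/3},\,(\kappa ag^4)^{1/3}\Big\}. \tag{4}
$$
The second term is the cost of baseline confounding. The third is the cost of treatment-dependent censoring. The fourth vanishes unless both are present.

**Theorem 1.** *Suppose that, for a constant $\nu\in(0,1/2)$,*
$$
s_\beta\wedge n\le p^\nu. \tag{5}
$$
*There are $c>0$ and $n_0$, depending only on $\nu$, such that for $n\ge n_0$,*
$$
\inf_{\hat\theta}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb P\big(|\hat\theta-\theta|\ge cr_n\big)\ge1/4 .
$$

**Theorem 2.** *For each $\eta\in(0,1)$ there are a constant $K'$, depending only on $(K,\eta)$, and an estimator $\hat\theta$, depending on $(K,\eta,s_\beta,s_\gamma,\kappa)$, such that*
$$
\sup_{\mathbb P\in\mathcal P}\ \mathbb P\big(|\hat\theta-\theta|>K'r_n\big)\le\eta .
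$$

Thus $r_n$ is the minimax rate under (5), with no logarithmic gap. Condition (5) is customary in sparse lower bounds (Cai and Guo, 2017). It holds for every $s_\beta$ once $p\ge n^{2+\epsilon}$, and Theorem 2 does not need it.

### 2.3 The limits of rate double robustness

**Corollary 1.** *Along any sequence satisfying (5), the minimax rate over $\mathcal P$ is $n^{-1/2}$ if and only if*
$$
\min\Big\{\frac{s_\beta\log p}{\sqrt n},\ \ \frac{s_\gamma\log p}{\sqrt n}+\kappa^2(s_\beta\log p\wedge n)\Big\}=O(1).
$$

When $\kappa=0$, the product condition (1) can be weakened to $(s_\beta\wedge s_\gamma)\log p=O(\sqrt n)$ for the root-$n$ rate, and no further. When $\kappa>0$ is fixed, the condition becomes $s_\beta\log p=O(\sqrt n)$, and $s_\gamma$ drops out.

For example, $p=n^2$, $s_\beta=\lceil n^{0.6}\rceil$ and $s_\gamma=1$ satisfy (1), yet no estimator is uniformly root-$n$ consistent for fixed $\kappa>0$. This includes estimators that learn the censoring distribution by any method.

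### 2.4 Two illustrative examples: trials and dense outcome models

**Corollary 2.** *Fix $\kappa\in(0,1]$ and assume (5).*

*(a) Suppose $s_\gamma\log p=O(\sqrt n)$, as in a randomized trial. With $k=s_\beta\log p$, the minimax rate over $\mathcal P$ is*

| Range of $k$ | $k\le n^{1/2}$ | $n^{1/2}\le k\le n^{3/4}$ | $n^{3/4}\le k\le n$ | $k\ge n$ |
|---|---|---|---|---|
| Rate | $n^{-1/2}$ | $k^{1/2}n^{-3/4}$ | $k^{1/6}n^{-1/2}$ | $n^{-1/3}$ |

*(b) Suppose $s_\beta=p$. The minimax rate over $\mathcal P$ is $n^{-1/3}+(1\wedge s_\gamma\log p/n)^{5/6}$.*

Part (a) has the following informal explanation. Compare the arms over an early window $[0,h]$ only. The noise is of order $(nh)^{-1/2}$. By time $h$, dropout has created a covariate imbalance of size $\kappa h$. Multiplied by the error $a$ in estimating $\beta$, this gives bias $\kappa ah$.

Only about $nh$ subjects have left the study by then. The imbalance they cause can therefore be measured to accuracy $a\sqrt h$ in sparse directions, and corrected using later follow-up. This leaves bias $a^2\sqrt h$. Balancing the smaller of the two biases against the noise gives the table.

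In part (b), confounding alone costs $s_\gamma\log p/n$ and censoring alone costs $n^{-1/3}$. The joint rate exceeds both when $n^{3/5}\ll s_\gamma\log p\ll n$. In the least favorable distributions, the predictors of treatment and of outcome are correlated at baseline. Early dropout erases this correlation before enough events have occurred to reveal its effect, and creates an equal amount of confounding in its place.

## 3 Attaining the rate in high dimensions

### 3.1 Discordant pairs

Pair subject $2i-1$ with subject $2i$, and retain the pairs whose treatments differ. In this section, expectations refer to a retained pair. Mark its second member by a prime, and define
$$
\Delta=D-D'\in\{\pm1\},\quad W=Z-Z',\quad\xi=(\Delta,W^\top)^\top,\quad\vartheta=(\theta,\beta^\top)^\top,
$$
$$
\tilde Y(t)=Y(t)Y'(t),\quad J(t)=\int_0^t(Y'\,dN-Y\,dN'),\quad R(t)=\int_0^t\tilde Y(u)\,du,\quad\bar R_t=R(t)/t .
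$$
Let $\mathcal F_0$ be the baseline information, and let $S(t)=\mathbb E\{\tilde Y(t)\mid\mathcal F_0\}$.

**Lemma 1.** *Under Assumption 1:*

*(a) $\|v^\top\xi\|_{\psi_2}\lesssim\|v\|_2$ for all $v$, the eigenvalues of $\Sigma=\mathbb E\xi\xi^\top$ are of order one, and $\|\vartheta\|_2+\|\gamma\|_2\lesssim1$.*

*(b) $M(t)=J(t)-R(t)\xi^\top\vartheta$ is a martingale with $|M|\le1+2K$ and $d\langle M\rangle\le2K\,dt$.*

*(c) $\mathbb E(\Delta\mid Z,Z')=\pi:=\tanh(\gamma^\top W/2)$, $S(t)\ge e^{-4Kt}$, and*
$$
\big|\mathbb E\{(\Delta-\pi)\bar R_t\mid Z,Z'\}\big|\le\kappa t. \tag{6}
$$

Pairing removes the baseline hazard exactly. It also replaces the factor $e^{D\theta t}$ in the score of Hou et al. (2023), because the total event hazard of a discordant pair does not depend on which member is treated.

Let $\pi_0=\operatorname{expit}(-K)$ and $m=\lfloor\pi_0n/12\rfloor$. Split the first $3m$ retained pairs into three folds, and write $\mathbb P_m$ for the average over the fold in use. From fold 1 we compute pilot estimators $\tilde\vartheta=(\tilde\theta,\tilde\beta^\top)^\top$ and, when $g<a$, $\tilde\gamma$. They satisfy, with high probability,
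$$
\|\tilde\vartheta\|_0\le s_\beta+1,\quad\|\tilde\vartheta-\vartheta\|_2\lesssim a,\qquad\|\tilde\gamma\|_0\le s_\gamma,\quad\|\tilde\gamma-\gamma\|_2\lesssim g. \tag{7}
$$
Lemma A1 supplies such pilots. Put
$$
b=\vartheta-\tilde\vartheta,\qquad s=2s_\beta+2,\qquad\hat M(t)=J(t)-R(t)\xi^\top\tilde\vartheta=M(t)+R(t)\xi^\top b .
$$

### 3.2 The early-window estimator

The quantities in this subsection use fold 2.

Let $\hat\mu\in\mathbb R^{p+1}$ be computed from follow-up to time 1, and let $\rho\in(0,1]$. For each $u\in(1,2]$, let $w(u)\in\mathbb R^m$ be the vector of smallest Euclidean norm with
$$
\|\mathbb P_m\{w\tilde Y(u)\xi\}-\hat\mu\|_{(s)}\le K_1a\rho,\qquad\mathbb P_mw^2\le K_1,\qquad\|w\|_\infty\le1/a. \tag{8}
$$
Set $w(u)=0$ if there is none. The weights depend only on $\hat\mu$, baseline data and the current risk set, so they are predictable. We estimate $\hat\mu^\top b$ by
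$$
\mathcal B(\hat\mu,\rho)=\mathbb P_m\int_1^2w(u)\,d\hat M(u).
$$

Next let $f$ be a given function of $\xi$, and let $t\in(0,1]$. We wish to estimate
$$
F_t(f)=\mathbb E(f\bar R_t\,\xi^\top b).
$$
For an accuracy level $\varepsilon\in[n^{-1/2},a]$, define
$$
h(\varepsilon)=1\wedge\max\{\varepsilon/a^2,(\varepsilon/a)^{2/3}\}.
$$
With $h=t\vee h(\varepsilon)$ and $\hat\mu=\mathbb P_m\{f(\bar R_t-\bar R_h)\xi\}$, set
$$
\hat F_t(f;\varepsilon)=h^{-1}\mathbb P_m\{f\hat M(h)\}+I(t<h,\ a^4<\varepsilon)\,\mathcal B(\hat\mu,\sqrt h). \tag{9}
$$
The first term lengthens the window from $t$ to $h$ to reduce noise. The second corrects for the change in the risk set between those two times.

### 3.3 Estimating the treatment effect

**Algorithm 1.** The constants $K_1$ and $K_2$ are chosen large enough in terms of $(K,\eta)$. If $g=1$, or if fewer than $3m$ pairs are retained, return $0$. If $g=a<1$, return $\tilde\theta+\mathcal B(e_1,1)$, where $e_1=(1,0,\dots,0)^\top$. Otherwise $g<a$, and we proceed as follows.

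1. Set $t=1\wedge\{r_n/(\kappa a)\}$, with $t=1$ if $\kappa=0$. Define
$$
\tilde\pi=\tanh(\tilde\gamma^\top W/2),\qquad f_0=\Delta-\tilde\pi,\qquad f_v=\tfrac12(1-\tilde\pi^2)\,v^\top W .
$$
2. On fold 2, compute $\hat F_t(f_0;n^{-1/2})$ and $\hat\Omega=\mathbb P_m(f_0^2\bar R_t)$. If $g>0$, also compute $\hat F_t(f_v;g)$ for all $v\in\mathcal V_{2s_\gamma}$.
3. On fold 3, find the vector $\omega\in\mathbb R^m$ of smallest norm with
$$
\mathbb P_m\omega^2\le K_2,\qquad\max_{v\in\mathcal V_{2s_\gamma}}\big|\mathbb P_m(\omega f_v)-\hat F_t(f_v;g)\big|\le\frac{K_2\,g}{\sqrt{t\vee h(g)}}. \tag{10}
$$
Set $\omega=0$ if $g=0$ or if there is no such vector.
4. Return
$$
\hat\theta=\tilde\theta+\hat\Omega^{-1}\big\{\hat F_t(f_0;n^{-1/2})-\mathbb P_m(\omega f_0)\big\}.
$$

## 4 Beyond bounded censoring hazards

The early window helps because dropout needs time to unbalance the arms. The usual positivity condition does not guarantee this. Let $\mathcal P^*(s_\beta,s_\gamma)$ be defined like $\mathcal P$, with the two bounds on $\lambda_C$ replaced by $\int_0^\tau\lambda_C(t;D,Z)\,dt\le2K$.

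**Theorem 3.** *For every $s_\gamma\ge0$, Theorems 1 and 2 hold with $\mathcal P^*$ in place of $\mathcal P$ and $n^{-1/2}+a^2$ in place of $r_n$. The lower bound again assumes (5).*

Under positivity alone, randomization therefore does not improve the minimax rate at all. If $s_\beta\log p\ge n$ and (5) holds, no estimator is uniformly consistent over $\mathcal P^*$, even in a trial.

## 5 Concluding Remarks

Within the class of Assumption 1 and under (5), formula (4) describes exactly how outcome sparsity, propensity sparsity and treatment-dependent censoring trade against one another. The lower bound does not rely on complicated censoring. In the construction for trials, the allocation probability is exactly $1/2$, and the censoring hazard depends on the covariates only through $\beta^\top Z$.

The results have limits. Theorem 2 gives a rate and not a limiting distribution. Its estimator uses the class parameters and is not claimed to run in polynomial time. It also needs bounded event hazards, which Hou et al. (2023) do not assume. Theorem 1 treats the covariate distribution as unknown and needs (5), so faster rates may be possible with a known design or when $p$ is of order $n$.

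---

# Supplementary Materials

Appendix A proves the results of the main text. The lemmas it uses are stated and proved in Appendix B.

## A Proof of the main results

### A1 Proof of Theorem 1

Write $r^{(3)}$ and $r^{(4)}$ for the last two terms of (4). The largest of the four terms is at least $r_n/4$. It is therefore enough to prove the bound for each term, assuming that it is the largest. In this proof, implied constants are absolute, and $c_1>0$ is a small constant depending only on $\nu$.

#### Step 1: reduction to three divergences

Let $k_1=1\vee\lfloor ng^2/\log p\rfloor$ and $k_2=\lfloor na^2/\log p\rfloor$. Then $1\le k_1\le k_2\le s_\beta\wedge n$, and $k_1\le s_\gamma$ if $g>0$. Also $ng^2\le2k_1\log p$ and $na^2\le2k_2\log p$.

For disjoint sets $U,V\subset\{1,\dots,p\}$ of sizes $k_1,k_2$, put
$$
A=k_1^{-1/2}\sum_{j\in U}Z_j,\qquad B=k_2^{-1/2}\sum_{j\in V}Z_j,\qquad\sigma=2D-1,\qquad\mathcal O=(D,X,\delta).
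$$

For small $\theta_*\ge0$, define a reference law $Q=Q_{\theta_*}$ as follows. The vector $Z$ is uniform on $\{\pm1\}^p$ and independent of $\mathcal O$. The sign $\sigma$ is uniform. The event hazard is $1$ and the censoring hazard is $1+\theta_*\sigma/2$. This law has treatment effect zero, and belongs to $\mathcal P$ if $\theta_*\le\kappa$.

We construct laws $P_{U,V}$ with densities $L(\mathcal O,A,B)$ relative to $Q$. Define
$$
\chi_0=\operatorname{Var}_Q\mathbb E_Q(L\mid\mathcal O),\quad\chi_1=\operatorname{Var}_Q\mathbb E_Q(L\mid\mathcal O,A),\quad\chi_2=\operatorname{Var}_QL .
$$
Suppose that
$$
\chi_0\lesssim c_1^2/n,\qquad\chi_1\lesssim c_1^2(g^2\vee n^{-1}),\qquad\chi_2\lesssim c_1^2a^2. \tag{A.1}
$$
For small $c_1$ and large $n$, Lemma A4 then gives a mixture of the $P_{U,V}^{\otimes n}$ within total variation $1/4$ of $Q^{\otimes n}$.

If two mixtures over $\mathcal P$ have effects $0$ and $\theta_*$ and are within total variation $1/2$, the two error probabilities of any test between them sum to at least $1/2$. Every estimator then errs by at least $\theta_*/2$, with probability at least $1/4$, under some law in $\mathcal P$.

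To keep hazards positive we truncate the two indices. Let $\bar a=c_1a$ and $\bar g\in\{0,c_1g\}$, and define
$$
\phi_A=\frac{I(\bar g|A|\le1/4)}{Q(\bar g|A|\le1/4)},\qquad\phi_B=\frac{I(\bar a|B|\le1/4)}{Q(\bar a|B|\le1/4)},\qquad\pi_A=\tanh(\bar gA).
$$
Chebyshev's inequality gives $\|\phi_A-1\|_{L_2(Q)}\lesssim\bar g$ and $\|\phi_B-1\|_{L_2(Q)}\lesssim\bar a$.

Since $\mathbb E_QB^2=1$ and $\mathbb E_QB^4\le3$, we have $\mathbb E_Q|B|\ge3^{-1/2}$. Truncation removes at most $4\bar a$ of this, and the same argument applies to $A$. Hence
$$
c_B:=\mathbb E_Q(\phi_B|B|)\in[\tfrac12,1],\qquad c_A:=\mathbb E_Q(\phi_A|\pi_A|)\in[\bar g/3,\bar g],\qquad\mathbb E_Q(\phi_AA^2)\in[\tfrac14,1].
$$

Every covariate density $\phi$ used below, relative to the uniform law, is even, is at most 2, and has $\|\phi-1\|_{L_2(Q)}\lesssim c_1$. Under it $\mathbb EZ=0$, and for unit $v$,
$$
\mathbb E(v^\top Z)^2\ge1-\sqrt3\,\|\phi-1\|_{L_2(Q)}\ge\tfrac12,\qquad\mathbb Ee^{(v^\top Z)^2/16}\le\{2\mathbb E_Qe^{(v^\top Z)^2/4}\}^{1/4}\le(2\sqrt2)^{1/4}<2 .
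$$
So the covariate condition of Assumption 1 holds.

#### Step 2: a family with early dropout

Choose $h\in(0,1]$ and $u,q\ge0$ with
$$
u\le c_1h,\qquad q\le c_1\kappa h. \tag{A.2}
$$
Put
$$
y_t=(1-t/h)_+,\qquad\zeta_t=u\,y_t\operatorname{sgn}A+q(1-y_t)\sigma,\qquad\theta_*=2\bar ac_Bq .
$$
Under $P_{U,V}$, the covariates have density $\phi_A\phi_B(1+\zeta_0\operatorname{sgn}B)$, which does not involve $\sigma$. Treatment satisfies $\mathbb P(D=1\mid Z)=(1+\pi_A)/2=\operatorname{expit}(2\bar gA)$. The times $T$ and $C$ are conditionally independent, with hazards
$$
\lambda=1+\theta_*\sigma/2-\bar aB,\qquad\lambda_C=1+\bar aB-\frac{\dot\zeta_t\operatorname{sgn}B}{1+\zeta_t\operatorname{sgn}B}. \tag{A.3}
$$

The time derivative satisfies $|\dot\zeta_t|\le(u+q)h^{-1}I(t<h)\le2c_1$, so both hazards lie in $[1/2,2]$. Changing $\sigma$ changes $\dot\zeta_t$ by at most $2q/h$ and $\zeta_t$ by at most $2q$. It therefore changes $\lambda_C$ by at most $3q/h\le\kappa$. Thus $P_{U,V}\in\mathcal P$, with effect $\theta_*$. Since $\theta_*\le\kappa$, also $Q\in\mathcal P$.

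By (A.3), the conditional probability of being at risk at time $t$ is
$$
e^{-(2+\theta_*\sigma/2)t}\,\frac{1+\zeta_t\operatorname{sgn}B}{1+\zeta_0\operatorname{sgn}B}.
$$
The exponential factor is the corresponding probability under $Q$. Hence $L=\phi_A\phi_B(1+\sigma\pi_A)G$, where, with $\zeta=\zeta_X$,
$$
G=\begin{cases}(1+\zeta\operatorname{sgn}B)(1+\theta_*\sigma/2-\bar aB),&\delta=1,\\[3pt] \dfrac{(1+\zeta\operatorname{sgn}B)(1+\bar aB)-\dot\zeta\operatorname{sgn}B}{1+\theta_*\sigma/2},&\delta=0,\ X<\tau,\\[8pt] 1+\zeta\operatorname{sgn}B,&X=\tau.\end{cases}
$$

Now integrate out $B$. Odd functions of $B$ vanish, $B\operatorname{sgn}B$ integrates to $c_B$, and
$$
\theta_*\sigma/2-\bar ac_B\zeta_t=\bar ac_By_t(q\sigma-u\operatorname{sgn}A).
$$
Let $H=c_B$ if $\delta=1$, and $H=-c_B/(1+\theta_*\sigma/2)$ otherwise. Then
$$
\mathbb E_Q(L\mid\mathcal O,A)=\phi_A(1+\sigma\pi_A)\{1+\bar aHy_X(q\sigma-u\operatorname{sgn}A)\}.
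$$
Integrating out $A$ gives
$$
\mathbb E_Q(L\mid\mathcal O)=1+\bar aHy_X\sigma(q-uc_A). \tag{A.4}
$$

We have $|H|\le2$ and $Q(X<h)\le3h$. On $\{\phi_B>0\}$, $G$ is bounded and
$$
|G-1|\lesssim\bar a(1+|B|)+(u+q)\{1+h^{-1}I(X<h)\}.
$$
The other factors of $L$ are bounded, and $\bar g\le\bar a$. Therefore
$$
\chi_0\lesssim\bar a^2h(q-uc_A)^2,\qquad\chi_1\lesssim\bar g^2+\bar a^2h(u+q)^2,\qquad\chi_2\lesssim\bar a^2+(u+q)^2/h. \tag{A.5}
$$

#### Step 3: the censoring term

Suppose $r=r^{(3)}$ is the largest term, so that $r\ge n^{-1/2}$. Take
$$
\bar g=u=0,\qquad h=1/(nr^2),\qquad q=c_1r/a .
$$
The inequalities $r^3\le\kappa a/n$ and $r^4\le a^4/n$ give
$$
q/h\le c_1\kappa,\qquad q^2/h\le c_1^2a^2,\qquad a^2hq^2=c_1^2/n .
$$
Thus (A.2) holds, and (A.5) implies (A.1). The separation is $\theta_*\ge c_1^2r$.

#### Step 4: the interaction term

Suppose $r=r^{(4)}$ is the largest term, so that $r\ge g^2>0$. Take
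$$
\bar g=c_1g,\qquad h=g^4/r^2,\qquad u=c_1r/(ag),\qquad q=uc_A .
$$
Then $\chi_0=0$ by (A.4), and $q\le c_1gu$. The three expressions in $r^{(4)}$ give
$$
\frac uh=\frac{c_1r^3}{ag^5}\le c_1,\qquad\frac qh\le\frac{c_1^2r^3}{ag^4}\le c_1\kappa,\qquad\frac{u^2}h=\frac{c_1^2r^4}{a^2g^6}\le c_1^2a^2 .
$$
Moreover $a^2hu^2=c_1^2g^2$. Hence (A.2) and (A.1) hold, and $\theta_*\ge c_1^3r/3$.

#### Step 5: the two classical terms

For the term $n^{-1/2}$, change the event hazard of $Q_0$ to $1+c_1n^{-1/2}D$. All three divergences are $O(c_1^2/n)$, so (A.1) holds.

For the term $g^2>0$, the reference law need not belong to $\mathcal P$, so we use two families. Let $\bar g=c_1g$. In both families the covariates have density $\phi_A$ and $\mathbb P(D=1\mid Z)=(1+\pi_A)/2$. Put
$$
\theta_*=2c_1\bar g\,\mathbb E_Q(\phi_AA\pi_A)\asymp c_1\bar g^2,\qquad v_A=\mathbb E_Q(\phi_A\pi_A^2)\asymp\bar g^2 .
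$$
Then $\sigma$ is uniform, $\mathbb E(c_1\bar gA\mid\sigma)=\theta_*\sigma/2$, and $\mathbb E(\pi_A\mid\sigma)=\sigma v_A$.

The first family has $\lambda=1+\theta_*\sigma/2-c_1\bar gA$ and $\lambda_C=1+c_1\bar gA$. The total hazard is free of $A$, so the law of $A$ in each arm's risk set is constant over time. It follows that $\mathcal O$ has the same law as under $Q_{\theta_*}$.

The second family has $\lambda=1$ and
$$
\mathbb P(C>t\mid D,Z)=e^{-t}\{\cosh(\theta_*t/2)-\sinh(\theta_*t/2)\,\pi_A/v_A\},\qquad t\le\tau.
$$
Since $\theta_*/v_A\lesssim c_1$, the term in braces and the corresponding censoring hazard both equal $1+O(\theta_*+c_1|\pi_A|)$. The conditional mean of this survival function given $\sigma$ is $e^{-(1+\theta_*\sigma/2)t}$. Again $\mathcal O$ has the same law as under $Q_{\theta_*}$.

Both families lie in $\mathcal P(s_\beta,s_\gamma,0)$, with effects $\theta_*$ and $0$. For both, $\chi_0=0$ and $L=\phi_A\{1+O(\bar g+\bar g|A|)\}$, so $\chi_1=\chi_2\lesssim\bar g^2$. Each mixture is within $1/4$ of $Q_{\theta_*}^{\otimes n}$, and hence within $1/2$ of the other. ∎

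### A2 Proof of Theorem 2

Implied constants now depend on $(K,\eta)$. We intersect a bounded number of events, each of whose failure probabilities can be made a small fraction of $\eta$ by enlarging constants.

Since $|\theta|\le K$, the estimator $0$ suffices when $g=1$ or when $n$ is below any given constant. Otherwise we use Algorithm 1. A pair is discordant with probability at least $\pi_0$, so at least $3m$ pairs are retained with probability tending to one. Given the discordance indicators, the retained pairs are independent and identically distributed. We condition on these indicators and on a first fold satisfying (7).

If $g=a<1$, apply Lemma A2 with $\hat\mu=\mu=e_1$, $\rho=1$ and a large constant $\ell$. This gives $|\hat\theta-\theta|\lesssim n^{-1/2}+a^2\le r_n$. From now on, $g<a$.

#### Step 1: the choice of window

Let
$$
\varepsilon_1=\frac{n^{-1/2}}{\sqrt{t\vee h(n^{-1/2})}},\qquad\varepsilon_2=\frac g{\sqrt{t\vee h(g)}},
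$$
with $\varepsilon_2=0$ if $g=0$. We claim that
$$
\max\{\kappa at,\ \varepsilon_1,\ g\varepsilon_2\}\le r_n. \tag{A.6}
$$
The bound on $\kappa at$ holds by the definition of $t$. For the others, note that
$$
t^{-1/2}=1\vee\sqrt{\kappa a/r_n},\qquad\varepsilon/\sqrt{h(\varepsilon)}=\varepsilon\vee\min\{a\sqrt\varepsilon,(a\varepsilon^2)^{1/3}\}.
$$

If $(\kappa a/n)^{1/3}\le r_n$, the first identity gives $\varepsilon_1\le(nt)^{-1/2}\le r_n$. Otherwise $an^{-1/4}\le r_n$ by (4), and the second identity gives $\varepsilon_1\le r_n$.

Likewise, if $(\kappa ag^4)^{1/3}\le r_n$, then $g\varepsilon_2\le g^2t^{-1/2}\le r_n$. Otherwise $\min\{ag^{3/2},(ag^5)^{1/3}\}\le r_n$, and the second identity gives $g\varepsilon_2\le r_n$.

#### Step 2: population expansion

Write $b=(b_0,b_1^\top)^\top$, where $b_0=\theta-\tilde\theta$, and let $\Omega=\mathbb E\{(\Delta-\pi)^2\bar R_t\}$. Decompose
$$
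\xi^\top b=b_0(\Delta-\pi)+(b_0\pi+b_1^\top W).
$$
The last bracket is a function of $(Z,Z')$ with $L_1$ norm $O(a)$. By (6),
$$
F_t(\Delta-\pi)=b_0\Omega+O(\kappa at).
$$
Taylor's theorem gives
$$
\pi-\tilde\pi=\tfrac12(1-\tilde\pi^2)W^\top(\gamma-\tilde\gamma)+\mathcal R,\qquad|\mathcal R|\le\{W^\top(\gamma-\tilde\gamma)\}^2, \tag{A.7}
$$
so $\mathbb E\mathcal R^2\lesssim g^4$. Define $\Gamma=\mathbb E\{\tfrac12(1-\tilde\pi^2)W\bar R_t\,\xi^\top b\}$. Then $F_t(f_v)=v^\top\Gamma$ for $v\in\mathcal V_{2s_\gamma}$, and
$$
F_t(f_0)=b_0\Omega+\Gamma^\top(\gamma-\tilde\gamma)+O(\kappa at+g^2). \tag{A.8}
$$

Expanding $f_0^2=\{(\Delta-\pi)+(\pi-\tilde\pi)\}^2$ and using (6) again gives $\mathbb E\hat\Omega=\Omega+O(\kappa t+g^2)$. Also $\mathbb E\hat\Omega\ge e^{-4K}\mathbb E(1-\pi^2)\gtrsim1$. Since $|b_0|\lesssim a$, Chebyshev's inequality and (A.6) yield
$$
\hat\Omega\gtrsim1,\qquad|b_0(\hat\Omega-\Omega)|\lesssim r_n. \tag{A.9}
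$$

#### Step 3: the window estimates

Because $g<a\le1$, we have $ng^2=s_\gamma\log p$, and so $|\mathcal V_{2s_\gamma}|\le\exp(8ng^2)$. Lemma A3 with a large constant $x$, followed by a union bound, gives
$$
|\hat F_t(f_0;n^{-1/2})-F_t(f_0)|\lesssim\varepsilon_1,\qquad\max_{v\in\mathcal V_{2s_\gamma}}|\hat F_t(f_v;g)-v^\top\Gamma|\lesssim\varepsilon_2. \tag{A.10}
$$
The second bound is needed only if $g>0$.

#### Step 4: the propensity correction

We show that
$$
\mathbb P_m(\omega f_0)=\Gamma^\top(\gamma-\tilde\gamma)+O(n^{-1/2}+g^2+g\varepsilon_2). \tag{A.11}
$$
If $g=0$, then $\omega=0$ and $\gamma=\tilde\gamma=0$, so there is nothing to prove.

Let $g>0$, and consider $\omega^*=\bar R_t\xi^\top b$ on fold 3. Markov's inequality gives $\mathbb P_m\omega^{*2}\lesssim1$. Inequality (B.1) and a union bound give
$$
\max_{v\in\mathcal V_{2s_\gamma}}|\mathbb P_m(\omega^*f_v)-v^\top\Gamma|\lesssim g\le\varepsilon_2 .
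$$
Together with (A.10), this shows that (10) is feasible for large $K_2$. Its solution therefore satisfies
$$
\big\|\mathbb P_m\{\omega\tfrac12(1-\tilde\pi^2)W\}-\Gamma\big\|_{(2s_\gamma)}\lesssim\varepsilon_2 .
$$

Now insert (A.7) in $f_0=(\Delta-\pi)+(\pi-\tilde\pi)$. There are three contributions to $\mathbb P_m(\omega f_0)$.

- The linear term contributes $\Gamma^\top(\gamma-\tilde\gamma)+O(g\varepsilon_2)$, because $\gamma-\tilde\gamma$ is $2s_\gamma$-sparse with norm $O(g)$.
- The remainder contributes at most $(K_2\mathbb P_m\mathcal R^2)^{1/2}\lesssim g^2$, by Markov's inequality.
- The vector $\omega$ depends on fold 3 only through its covariates, and always has $\mathbb P_m\omega^2\le K_2$. Hence $\mathbb P_m\{\omega(\Delta-\pi)\}$ has mean zero and variance $O(1/n)$.

This proves (A.11).

#### Step 5: conclusion

By (A.6) and (A.8)–(A.11),
$$
\hat F_t(f_0;n^{-1/2})-\mathbb P_m(\omega f_0)=b_0\hat\Omega+O(r_n).
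$$
Dividing by $\hat\Omega\gtrsim1$ gives $\hat\theta=\tilde\theta+b_0+O(r_n)=\theta+O(r_n)$. ∎

### A3 Proof of Corollaries 1 and 2

If $g^2=O(n^{-1/2})$, then $ag^{3/2}\lesssim an^{-1/4}$ and $\kappa ag^4\lesssim\kappa a/n$, so $r^{(4)}\lesssim r^{(3)}$.

Put $x=\sqrt n\,a^2$, $y=s_\gamma\log p/\sqrt n$ and $z=\kappa^2na^2$. Then
$$
\sqrt n\,g^2=x\wedge y,\qquad\sqrt n\,r^{(3)}=x^{1/2}\wedge z^{1/6}.
$$
Hence $\sqrt n\,r_n$ is bounded exactly when $x\wedge(y+z)$ is bounded. This is Corollary 1.

In Corollary 2(a), $r_n\asymp n^{-1/2}+r^{(3)}$, and substituting $a=1\wedge\sqrt{k/n}$ gives the table. In (b), $a=1$, so $r^{(3)}\asymp n^{-1/3}$ and $r^{(4)}\asymp g^{5/3}\ge g^2$. ∎

### A4 Proof of Lemma 1

Given $(Z,Z')$, a pair is discordant with probability at least $\pi_0$. The covariates of a retained pair thus have density in $[\pi_0,1/\pi_0]$ relative to the product law. This gives the sub-Gaussian bound and $\mathbb E(v_1^\top W)^2\gtrsim\|v_1\|_2^2$.

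Given discordance, the odds of $\Delta=1$ are $e^{\gamma^\top W}$. Hence $\mathbb E(\Delta\mid Z,Z')=\pi$, and $1-\pi^2\gtrsim1$ because $|\gamma^\top W|\le2K$. Now
$$
\mathbb E(v_0\Delta+v_1^\top W)^2\ge\max\big\{v_0^2\,\mathbb E(1-\pi^2),\ \tfrac12\mathbb E(v_1^\top W)^2-v_0^2\big\}\gtrsim v_0^2+\|v_1\|_2^2 .
$$
The quantity $\xi^\top\vartheta$ is the difference of the two members' event hazards, so $|\xi^\top\vartheta|\le K$. Together with $|\gamma^\top W|\le2K$, this bounds $\|\vartheta\|_2$ and $\|\gamma\|_2$, proving (a).

The process $J$ jumps at most once, by $\pm1$. Its upward and downward intensities are $\tilde Y$ times the two event hazards. Their difference is $\tilde Y\xi^\top\vartheta$ and their sum is at most $2K$, which proves (b).

Finally, $-\log S(t)$ is the integral over $[0,t]$ of
$$
2\lambda_0(u)+\theta+\beta^\top(Z+Z')+\lambda_C(u;D,Z)+\lambda_C(u;D',Z').
$$
This lies in $[0,4K]$, and changes by at most $2\kappa$ when the treatments are exchanged. The exchange therefore changes $S(t)$ by at most $2\kappa t$, and $\mathbb E(\bar R_t\mid\mathcal F_0)$ by at most $\kappa t$. The left side of (6) is $(1-\pi^2)/2$ times the latter change. ∎

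### A5 Proof of Theorem 3

*Upper bound.* Under $\mathcal P^*$, parts (a) and (b) of Lemma 1 still hold, and $S\ge e^{-8K}$ on $[0,\tau]$. The proofs of Lemmas A1 and A2 use no other bound on censoring. So $\tilde\theta+\mathcal B(e_1,1)$ has error $O(n^{-1/2}+a^2)$ when $a<1$. The estimator $0$ suffices when $a=1$.

*Lower bound.* Since $\mathcal P\subset\mathcal P^*$, only the term $a^2$ needs proof. Use the laws of Step 2 in Section A1 with $\bar g=u=0$, $q=\bar a$ and $h=1/n$. In place of imposing (A.2), add $h^{-1}I(t<h)$ to the censoring hazards of both $P_{U,V}$ and $Q$. These hazards are then positive, with integrals at most $8$, so both laws lie in $\mathcal P^*$.

The likelihood ratio changes only for censoring before time $h$, where
$$
G=\frac{(1+\zeta\operatorname{sgn}B)(1+h^{-1}+\bar aB)-\dot\zeta\operatorname{sgn}B}{1+h^{-1}+\theta_*\sigma/2}.
$$
As $|\dot\zeta|\le\bar a/h$, we now have $|G-1|\lesssim\bar a(1+|B|)$ in all cases. Hence $\chi_2\lesssim\bar a^2$.

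Formula (A.4) holds with $|H|\le h$ for censoring before time $h$, and events before time $h$ have $Q$-probability at most $h$. Hence $\chi_0=\chi_1\lesssim\bar a^4h\le c_1^2/n$. So (A.1) holds, with $\theta_*\ge c_1^2a^2$. ∎

## B Auxiliary Results

### B1 Preliminary Results

**Lemma A1.** *Under Assumption 1, there are estimators computed from fold 1 that satisfy (7) with any prescribed probability less than one. The claim for $\tilde\gamma$ is made when $g<a$.*

The next two lemmas are conditional on a first fold satisfying (7).

**Lemma A2.** *Let $a<1$, and let $K_0$ be a constant. Suppose $\mu$ is nonrandom, $\|\mu\|_2\le K_0\rho$ and $1\le\ell\le K_0na^2$. If $K_1$ is large enough in terms of $(K,K_0)$, then outside an event of probability $6e^{-\ell}$,*
$$
\|\hat\mu-\mu\|_{(s)}\le K_0a\rho\quad\Longrightarrow\quad|\mathcal B(\hat\mu,\rho)-\hat\mu^\top b|\lesssim\sqrt{\ell/n}+a^2\rho .
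$$

**Lemma A3.** *Let $\|f\|_{\psi_2}\lesssim1$, $t\in(0,1]$ and $n^{-1/2}\le\varepsilon\le a$. For any constant $x\ge1$ and a large enough constant $K_1$, with probability at least $1-12\exp(-xn\varepsilon^2)$,*
$$
|\hat F_t(f;\varepsilon)-F_t(f)|\lesssim\frac{\varepsilon}{\sqrt{t\vee h(\varepsilon)}} .
$$

**Lemma A4.** *Use the notation of Section A1, with any reference law $Q$ under which $Z$ is uniform on $\{\pm1\}^p$ and independent of $\mathcal O$. Let $c_0=(1-2\nu)/10$ and $k_1,k_2\le p^\nu$. Suppose $n\chi_0\le c_0$ and $n\chi_j\le c_0k_j\log p$ for $j=1,2$. If $p$ is large enough in terms of $\nu$, some mixture of the $P_{U,V}^{\otimes n}$ is within total variation $1/4$ of $Q^{\otimes n}$.*

### B2 Classical Concentration Inequalities

**Bernstein's inequality** (Boucheron et al., 2013, Theorem 2.10). Let $V_1,\dots,V_m$ be independent copies of $V$, with $\mathbb E|V|^k\le k!\,vc^{k-2}/2$ for all $k\ge2$. For $|z|<1/c$,
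$$
\log\mathbb E\exp\Big\{z\sum_i(V_i-\mathbb EV)\Big\}\le\frac{mvz^2}{2(1-c|z|)} .
$$
By Chernoff's bound, $|\mathbb P_mV-\mathbb EV|\le\sqrt{2v\ell/m}+c\ell/m$ with probability at least $1-2e^{-\ell}$.

We use this with $V=f_1f_2H$. Here $f_1$ and $f_2$ are $\mathcal F_0$-measurable with bounded sub-Gaussian norms, $|H|\lesssim1$, and $\mathbb E(H^2\mid\mathcal F_0)\lesssim h$. Conditioning on $\mathcal F_0$ verifies the moment condition with $v\lesssim h$ and $c\lesssim1$. Since $m\asymp n$,
$$
|\mathbb P_mV-\mathbb EV|\lesssim\sqrt{h\ell/n}+\ell/n\quad\text{with probability at least }1-2e^{-\ell}. \tag{B.1}
$$
One may always take $h=1$.

**Martingale Bernstein inequality** (van de Geer, 1995, Lemma 2.1). Let $G$ be a square-integrable martingale with $G(0)=0$, jumps bounded by $c$, and $\langle G\rangle(\tau)\le v$. Then
$$
\mathbb P(|G(\tau)|\ge z)\le2\exp\Big\{-\frac{z^2}{2(v+cz)}\Big\}. \tag{B.2}
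$$

### B3 Proofs of the Auxiliary Results

**Proof of Lemma A1.** If $a=1$, take $\tilde\vartheta=0$. If $s_\gamma=0$, take $\tilde\gamma=0$. In the remaining cases, let $(v^*,k)$ be $(\vartheta,s_\beta+1)$ or $(\gamma,s_\gamma)$, so that $k\log p\le2n$. Use, respectively,
$$
\Psi(v)=\xi\{J(1)-R(1)\xi^\top v\},\qquad\Psi(v)=W\{\Delta-\tanh(v^\top W/2)\}.
$$
Fix a centered ball of constant radius that contains $v^*$, using Lemma 1(a).

On this ball, $\mathbb E\Psi(v)=H_v(v^*-v)$ for a symmetric matrix $H_v$ with eigenvalues of order one. In the first case $H_v=\mathbb E\{R(1)\xi\xi^\top\}$, and $S$ is bounded below. In the second case $H_v=\mathbb E(q_vWW^\top)$ for a difference quotient $q_v\in[0,1/2]$. For each constant $z$, $q_v$ is bounded below on $\{|v^\top W|\le z\}$. For unit $u$,
$$
\mathbb E\{(u^\top W)^2I(|v^\top W|>z)\}\lesssim z^{-2},
$$
so a large constant $z$ gives the claim.

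For $k$-sparse $v$ in the ball, testing against the direction of $v^*-v$ now shows that
$$
\|\mathbb E\Psi(v)\|_{(2k)}\asymp\|v-v^*\|_2 .
$$

Let $\mathcal N$ be an $n^{-1/2}$-net of the $k$-sparse vectors in the ball, consisting of such vectors. Since $p\ge n$, we can take $\log|\mathcal N|\lesssim k\log p$. By (B.1) and a union bound over $\mathcal N\times\mathcal V_{2k}$, with the prescribed probability,
$$
\max_{v\in\mathcal N}\|\mathbb P_m\Psi(v)-\mathbb E\Psi(v)\|_{(2k)}\lesssim\sqrt{k\log p/n}.
$$
Let $\tilde v$ minimize $\|\mathbb P_m\Psi(v)\|_{(2k)}$ over $\mathcal N$. Comparison with the net point nearest to $v^*$ gives $\|\tilde v-v^*\|_2\lesssim\sqrt{k\log p/n}$. ∎

**Proof of Lemma A2.** We first show that (8) is feasible at all times simultaneously. Let $\varphi=\xi^\top\Sigma^{-1}\mu$, so that $\mathbb E(\varphi\xi)=\mu$ and $\|\varphi\|_{\psi_2}\lesssim\rho$. Define
$$
\bar\varphi=\varphi\,I(|\varphi|\le e^{-8K}/a),\qquad w^*(u)=\bar\varphi/S(u).
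$$
Since $S\ge e^{-8K}$, we have $|w^*(u)|\le1/a$. By (B.1), outside an event of probability $2e^{-\ell}$,
$$
\sup_u\mathbb P_mw^*(u)^2\le e^{16K}\mathbb P_m\varphi^2\lesssim1 .
$$
Also $|\varphi-\bar\varphi|\le ae^{8K}\varphi^2$, which gives $\|\mathbb E(\bar\varphi\xi)-\mu\|_2\lesssim a\rho$.

For $v\in\mathcal V_s$, consider
$$
G_v(u)=\mathbb P_m\{\bar\varphi\,v^\top\xi\,\tilde Y(u)/S(u)\}-\mathbb E(\bar\varphi\,v^\top\xi).
$$
An at-risk indicator divided by its continuous conditional survival function is a martingale, after passing to the right-continuous version. So $G_v$ is a mean-zero martingale. Doob's inequality for $\exp(zG_v)$ shows that the Chernoff bound for $G_v(2)$ also bounds $\sup_{u\le2}|G_v(u)|$.

Apply (B.1) in this form at level $\ell+\log|\mathcal V_s|\lesssim na^2$. Outside an event of probability $2e^{-\ell}$,
$$
\max_{v\in\mathcal V_s}\ \sup_{u\le2}|G_v(u)|\lesssim a\rho .
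$$
If $\|\hat\mu-\mu\|_{(s)}\le K_0a\rho$, the triangle inequality now shows that $w^*(u)$ satisfies (8) for every $u\in(1,2]$, provided $K_1$ is large.

Next write
$$
\mathcal B(\hat\mu,\rho)-\hat\mu^\top b=\mathbb P_m\int_1^2w\,dM+\int_1^2\big[\mathbb P_m\{w(u)\tilde Y(u)\xi\}-\hat\mu\big]^\top b\,du .
$$
Since $b$ is $s$-sparse with $\|b\|_2\lesssim a$, the second term is $O(a^2\rho)$ whenever (8) is feasible throughout.

The weights are predictable and always satisfy the last two constraints of (8). Different pairs almost surely have no common jump times. Hence $\sum_i\int w_i\,dM_i$ has jumps at most $1/a$ and predictable variation at most $2KK_1m$. By (B.2), outside an event of probability $2e^{-\ell}$, the first term is
$$
O\{\sqrt{\ell/n}+\ell/(na)\}=O(\sqrt{\ell/n}).\qquad∎
$$

**Proof of Lemma A3.** Let $\ell=xn\varepsilon^2$ and $h=t\vee h(\varepsilon)$. Note that $h\ge\varepsilon^{2/3}\ge\varepsilon^2$. By the definitions of $\hat M$ and $\hat\mu$,
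$$
h^{-1}\mathbb P_m\{f\hat M(h)\}=h^{-1}\mathbb P_m\{fM(h)\}+\mathbb P_m(f\bar R_t\xi^\top b)-\hat\mu^\top b .
$$
The first term has mean zero, and $\mathbb E\{M(h)^2\mid\mathcal F_0\}\le2Kh$. By (B.1) it is $O(\varepsilon/\sqrt h+\varepsilon^2/h)=O(\varepsilon/\sqrt h)$. By (B.1) again, the second term is $F_t(f)+O(\varepsilon)$. If $h=t$, then $\hat\mu=0$ and the proof is complete.

Suppose $t<h=h(\varepsilon)$, and let $\mu=\mathbb E\hat\mu$. We have
$$
0\le\bar R_t-\bar R_h\le1-\tilde Y(h),\qquad\mathbb E\{1-\tilde Y(h)\mid\mathcal F_0\}\le4Kh .
$$
Hence $\|\mu\|_2\lesssim h$, and $H=\bar R_t-\bar R_h$ meets the conditions of (B.1) with this $h$.

If $\varepsilon\le a^4$, then $h=(\varepsilon/a)^{2/3}$ and (9) has no correction term. By (B.1),
$$
|\hat\mu^\top b|\lesssim ah+\varepsilon\lesssim\varepsilon/\sqrt h .
$$

If $\varepsilon>a^4$, then $a<1$ and $a^2\le h\le\varepsilon/a^2$. Apply (B.1) at level $\ell+\log|\mathcal V_s|\lesssim na^2$, with a union bound over $\mathcal V_s$. This gives
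$$
\|\hat\mu-\mu\|_{(s)}\lesssim a\sqrt h+a^2\lesssim a\sqrt h .
$$
Lemma A2 with $\rho=\sqrt h$ then yields
$$
|\mathcal B(\hat\mu,\sqrt h)-\hat\mu^\top b|\lesssim\varepsilon+a^2\sqrt h\lesssim\varepsilon/\sqrt h .
$$
In either case the failure probabilities sum to at most $12e^{-\ell}$. ∎

**Proof of Lemma A4.** Take $k_1+k_2$ disjoint blocks of coordinates, each of size $p_0=\lfloor p/(k_1+k_2)\rfloor\ge p^{1-\nu}/4$. Draw one coordinate uniformly from each block, independently. The first $k_1$ form $U$ and the rest form $V$. Let $\bar P$ be the resulting mixture.

For an independent draw $(U',V')$ with density $L'$, put $j_1=|U\cap U'|$ and $j_2=|V\cap V'|$. Since $L$ is symmetric in the coordinates of $U$ and in those of $V$, its Walsh expansion has the form
$$
L=\sum_{U_1\subset U,\ V_1\subset V}c_{|U_1|,|V_1|}(\mathcal O)\prod_{j\in U_1\cup V_1}Z_j .
$$
By orthogonality, $\mathbb E_Q(LL')$ is the sum of $\mathbb E_Qc^2_{|U_1|,|V_1|}$ over $U_1\subset U\cap U'$ and $V_1\subset V\cap V'$.

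In the unrestricted sum, the term with both sets empty equals $1+\chi_0$. The other terms with $V_1=\emptyset$ total at most $\chi_1$, and the remaining terms total at most $\chi_2$. Among the subsets of a $k$-element set that have a given positive size, the fraction contained in a given $j$-element subset is at most $j/k$. Therefore
$$
\mathbb E_Q(LL')\le1+\chi_0+\chi_1j_1/k_1+\chi_2j_2/k_2 .
$$

The sum $j_1+j_2$ is binomial with parameters $k_1+k_2$ and $1/p_0$. Hence
$$
1+\chi^2(\bar P,Q^{\otimes n})=\mathbb E\big[\{\mathbb E_Q(LL')\}^n\big]\le e^{c_0}\Big(1+\frac{p^{c_0}}{p_0}\Big)^{k_1+k_2}\le\exp\big(c_0+8p^{c_0+2\nu-1}\big).
$$
For large $p$ the right side is at most $5/4$. Total variation is at most half the square root of the $\chi^2$ divergence, so it is at most $1/4$. ∎
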